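\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\veps}{\varepsilon}
\newcommand{\bX}{\mathbf X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Sine}{\mathrm{Sine}_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MP}{Mar\v{c}enko--Pastur}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Local limit theorems for the principal components\\ of persistent time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

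\begin{document}
\maketitle

\begin{abstract}
We consider $n$ observations of $p$ independent copies of a linear process whose
spectral density has a power singularity at the origin. The innovations are
i.i.d.\ with more than four moments. The population eigenvalues are assumed to obey
a counting estimate, which we verify for ARIMA processes and for stationary
fractional autoregressions. For $p$ proportional to $n$ and $1\ll k\ll n$, we study
the sample covariance matrix near the predicted position of its $k$-th largest
eigenvalue. If $k\gg\sqrt p$, the eigenvalues there converge to the $\Sine$ process,
and the principal components have independent Gaussian coordinates with a Cauchy
variance profile. If $k/\sqrt p$ has a positive finite limit and the rescaled
population eigenvalues converge, the local limit is a diagonal operator plus an
infinite Gaussian matrix. For random walks, the components at these positions are
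sinusoids when $k\ll\sqrt p$. When $k\gg\sqrt p$ they are narrow-band Gaussian
processes with an explicit coherence time.
\end{abstract}

\section{Introduction}

Let $\bX=(\bX_1,\dots,\bX_n)$ be the $p\times n$ matrix of observations of a time
series whose $p$ coordinates are independent copies of a linear process
\begin{equation}\label{zt}
 z_t=\sum_{j\ge0}\phi_j\veps_{t-j},
\end{equation}
and put $\phi(z)=\sum\phi_jz^j$. The sample covariance matrix and its companion,
\[
 S_n=\frac1n\bX\bX^\top,\qquad \underline S_n=\frac1n\bX^\top\bX,
\]
have the same nonzero eigenvalues. The corresponding unit eigenvectors of
$\underline S_n$ are the normalised principal components of the data. Each of them is
a time series of length $n$.

Write $F(\lambda)=|\phi(e^{\ii\lambda})|^2$. For a summable filter and $p/n\to c$,
\citet{Yao} obtained the equation
\begin{equation}\label{yao}
 z=-\frac1s+\frac1{2\pi}\int_0^{2\pi}\frac{d\lambda}{cs+1/F(\lambda)}
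\end{equation}
for the Stieltjes transform $s$ of the limiting spectral distribution of $S_n$; see
also \citet{PS}. This \MP\ type theorem was extended to long memory by \citet{MP16}.
With long memory or a unit root, $F$ is unbounded, and so is the spectrum of $S_n$.
The components attached to the large eigenvalues are the ones that are plotted and
interpreted in applications. Equation~\eqref{yao} does not describe them.

The first few of them are well understood. For integrated series, \citet{ZPG} found
Gaussian fluctuations of the largest eigenvalues, and \citet{OW} proved that a fixed
number of leading components converge to cosine waves. These spurious cycles are also
studied by \citet{AS} and \citet{Shinn}. The largest eigenvalue under long memory is
treated by \citet{MNT}. Relative perturbation theory \citep{Wahl,JW} goes further:
when population eigenvalues decay like a power, it keeps the $k$-th sample eigenvector
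close to the population one for $k$ up to about $\sqrt p$. At the other end of the
spectrum, the averaged overlaps of \citet{LP}, the local laws of \citet{KY} and
\citet{MM}, and the eigenvector limit theorems of \citet{BKYY} concern a bulk of
population eigenvalues of order one. To our knowledge, no limit law was available for
individual components between these two ranges.

In this paper we obtain such laws throughout the range $\sqrt p\lesssim k\ll n$. If
$F(\lambda)$ behaves like $|\lambda|^{-\alpha}$ at the origin, the regime is decided by
the number $g=k/(\alpha\sqrt p)$. For bounded $g$, the sample matrix is locally the
population matrix plus $g$ times an infinite Gaussian orthogonal matrix. As soon as
$g\to\infty$, however slowly, the eigenvalues have the statistics of the Gaussian
orthogonal ensemble (GOE). Each component is then a Gaussian mixture of about $g^2$
population eigenvectors.

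Similar phenomena are known for a diagonal matrix perturbed by a Wigner matrix. The
Cauchy profile goes back to \citet{Wigner}. Rigorous results on eigenvectors are due to
\citet{vSW} and \citet{Benigni}, the latter using the moment flow of \citet{BY}.
\citet{Johansson} computed the eigenvalue process for an equally spaced diagonal in the
complex case. We follow the resolvent along a characteristic as in \citet{vSW}, adding
one row at a time as in \citet{CM}. We then show that the last rows act as a GOE
perturbation, so that the theorem of \citet{LSY} applies to the eigenvalues. The
eigenvectors are handled by a short entropy argument.

\section{Two local limit theorems for linear processes}

Let $T_n$ be the covariance matrix of $(z_1,\dots,z_n)$, with eigenvalues
$\sigma_1\ge\dots\ge\sigma_n$ and orthonormal eigenvectors $e_1,\dots,e_n$. Let $D(u)$ be
the proportion of $\lambda\in(0,\pi)$ for which $F(\lambda)>u$. The integers $p$ and $k$
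depend on $n$, and limits are taken as $n\to\infty$. We make four assumptions.
\begin{enumerate}
\item[(A1)] The innovations are real and i.i.d., with mean $0$, variance $1$ and
$\E|\veps_t|^{2\rho}<\infty$ for some $\rho>2$.
\item[(A2)] Either $\sum\phi_j^2<\infty$ and the process is stationary, or the process
starts at time $1$ (that is, $\veps_t$ is replaced by $0$ for $t\le0$), $\phi_0\ne0$, and
$(1-z)^d\phi(z)$ has square summable coefficients for some integer $d\ge0$. Moreover
$F(\lambda)=|\lambda|^{-\alpha}F_0(\lambda)$ on $[-\pi,\pi]$, where $\alpha>0$ and $F_0$ is
bounded, and is positive and $C^2$ near $0$.
\item[(A3)] There are $u_0$ and $C$ such that $|\#\{j:\sigma_j>u\}-nD(u)|\le C$ for all
$n$ and all $u\ge u_0$.
\item[(A4)] $k\to\infty$, $k/n\to0$, and $R_k:=\sum_j\min(1,\sigma_j/\sigma_k)=o(p)$.
\end{enumerate}
Condition (A3) is Szeg\H{o}'s theorem with a bounded remainder; it is checked for
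standard models in Section~\ref{sec:arima}. By (A2) and (A3),
\begin{equation}\label{decay}
 \sigma_k\asymp(n/k)^\alpha,\qquad \sigma_j\le C(k/j)^\alpha\sigma_k\quad(j\ge k).
\end{equation}
Hence the last part of (A4) is automatic if $\liminf p/n>0$. If $\alpha>1$, it just says
that $k=o(p)$.

Put
\[
 \kappa=\frac k\alpha,\qquad g=\frac\kappa{\sqrt p},\qquad
 x_j=\kappa\Big(1-\frac{\sigma_k}{\sigma_j}\Big).
\]
The $x_j$ are the population eigenvalues, rescaled to have unit mean spacing near
$x_k=0$. We rescale the sample matrix accordingly:
\begin{equation}\label{centre}
 M_n=\kappa\Big(\frac{\underline S_n}{E_n}-I\Big),\qquad
 E_n=\frac{\sigma_k}{n}\Big(p+\sum_{j:\,|x_j|>\sqrt\kappa}
 \frac{\sigma_j}{\sigma_k-\sigma_j}\Big).
\end{equation}
The centre $E_n$ is a discrete principal value of the right-hand side of \eqref{yao} at
the real point $s=-1/(c\sigma_k)$. It deserves to be called the predicted position of
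the $k$-th eigenvalue, because
\begin{equation}\label{rank}
 \#\{\text{eigenvalues of $S_n$ larger than $E_n$}\}=k\,(1+o_P(1)).
\end{equation}
Let $\dots\le\xi_{-1}<0\le\xi_0\le\xi_1\le\dots$ be the eigenvalues of $M_n$. Let $v_l$ be
corresponding orthonormal eigenvectors, with independent uniform signs. Recall that
$\Sine$ is the bulk limit of the GOE eigenvalues; we normalise it to have intensity one.
Finally, let
\[
 \cP=\sum_j\frac{g^2}{x_j^2+\pi^2g^4}\,e_je_j^\top .
\]

\begin{theorem}\label{th:super}
Assume (A1)--(A4) and $k/\sqrt p\to\infty$.
\begin{enumerate}
\item The point process $(\xi_l)$ converges in distribution to $\Sine$.
\item Let $q_1,\dots,q_b\in\R^n$ be deterministic vectors of norm $O(g)$, with $b$ fixed,
such that $(q_r^\top\cP q_s)_{r,s\le b}\to\Sigma$. Then the vectors
$(\ip{q_r}{v_l})_{r\le b}$, $l\in\Z$, converge to independent $N(0,\Sigma)$ vectors. The
convergence is in finite-dimensional distributions, jointly with the eigenvalues, and
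the limits are independent of the limiting eigenvalues.
\item For each fixed $l$, the measure $\sum_j\ip{v_l}{e_j}^2\delta_{(j-k)/g^2}$ converges
weakly, in probability, to the Cauchy law $du/(u^2+\pi^2)$. In particular
$\max_j|\ip{v_l}{e_j}|\to0$ in probability.
\end{enumerate}
\end{theorem}

Throughout, $W$ denotes a GOE matrix, finite or infinite. It is symmetric, with
independent centred Gaussian entries of variance $1$ above the diagonal and variance $2$
on it. In the next theorem we identify $e_{k+j}$ with the $j$-th basis vector of
$\ell^2(\Z)$ and extend finite resolvents by zero.

\begin{theorem}\label{th:crit}
Assume (A1)--(A4) and $g\to\gamma\in[0,\infty)$. If $\gamma=0$, assume also that
$\alpha>1/2$. Suppose that $x_{k+j}\to x_j^\infty$ for each $j\in\Z$.
\begin{enumerate}
\item As $N\to\infty$, the resolvents of the compressions of
$\diag(x^\infty_j)+\gamma W$ to $\{j:|x_j^\infty|\le N\}$ converge in operator norm, in
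probability. Their limit is the compact resolvent of a random self-adjoint operator
$M_\infty$ on $\ell^2(\Z)$.
\item $(M_n-\ii)^{-1}$ converges to $(M_\infty-\ii)^{-1}$ in distribution, for the
operator norm.
\item If $\gamma=0$ and $x_j^\infty\ne0$ for $j\ne0$, then the eigenvector $v$ of $M_n$
with eigenvalue closest to $0$ satisfies $\ip v{e_k}^2\to1$ in probability. If
$\gamma>0$, no eigenvector is consistent for $e_k$:
\[
 \lim_{\delta\to0}\limsup_{n\to\infty}\PP\big(\max_l\ip{v_l}{e_k}^2>1-\delta\big)=0.
\]
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}. Convergence of resolvents in norm
gives the joint convergence of eigenvalues and spectral projections in bounded windows.
The limits $x_j^\infty$ always exist along subsequences.

The theorems locate eigenvalues by their position relative to $E_n$, and their ranks are
identified only through \eqref{rank}. They do not cover $k$ of order $n$. On the other
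hand, the time series structure is used only in Lemma~\ref{lem:pop}, whose last part is
not needed for Gaussian data. So both theorems also hold, under (A4), for $p$ independent
$N(0,T_n)$ vectors when $T_n$ is any matrix with eigenvalues $j^{-\alpha}$.

\subsection{Application to ARIMA and fractional processes}\label{sec:arima}

Let $\Phi$ and $\Theta$ be real polynomials with $\Phi(0)=\Theta(0)=1$. Suppose that
$\Theta(1)\ne0$ and that $\Phi$ has no zero in the closed unit disc.

\begin{proposition}\label{prop}
Conditions (A2) and (A3) hold, with $\alpha=2d$, for
\begin{enumerate}
\item the ARIMA process $\phi(z)=\Theta(z)/\{\Phi(z)(1-z)^d\}$ started at time $1$, where
$d\ge1$ is an integer;
\item the stationary fractional autoregression $\phi(z)=1/\{\Phi(z)(1-z)^d\}$, where
$0<d<1/2$.
\end{enumerate}
\end{proposition}

For these models the Cauchy profile of Theorem~\ref{th:super} has a half-width of
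$\pi k^2/(4d^2p)$ population eigenvectors. It depends neither on the short memory part
of the model nor on the law of the innovations.

\section{The principal components of random walks}

Let $z_t=\veps_1+\dots+\veps_t$. Then $\alpha=2$, $T_n=(\min(s,t))_{s,t\le n}$, and
\[
 \sigma_j=\frac1{4\sin^2(\lambda_j/2)},\qquad
 e_j(t)=\frac{2\sin(\lambda_jt)}{\sqrt{2n+1}},\qquad
 \lambda_j=\frac{(2j-1)\pi}{2n+1}.
\]
Assume (A1), $k\to\infty$ and $k=o(\min(p,n))$. No other relation between $p$ and $n$ is
needed. The formula for $\sigma_j$ gives $x_j^\infty=-j$.

\medskip\noindent{\bf Case of $k\ll\sqrt p$.}\quad
By Theorem~\ref{th:crit}, the component whose eigenvalue is closest to $E_n$ is
asymptotically the sinusoid $\pm e_k$.

\medskip\noindent{\bf Case of $k\sim2\gamma\sqrt p$, $\gamma>0$.}\quad
The local limit is $\diag(-j)+\gamma W$. The components near $E_n$ are random
superpositions of neighbouring sinusoids, and none of them recovers $e_k$.

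\medskip\noindent{\bf Case of $k\gg\sqrt p$.}\quad
Theorem~\ref{th:super} has the following form in the time domain.

\begin{corollary}\label{cor}
Let $k/\sqrt p\to\infty$ and fix $l$. Let $t$ be uniform on $\{1,\dots,n\}$ and independent
of the data, and let $h_1,\dots,h_b$ be deterministic integer lags of order $O(pn/k^2)$.
Then the Prokhorov distance between the law of $(\sqrt n\,v_l(t+h_r))_{r\le b}$ and the
centred Gaussian law with covariances
\[
 \cos\{\lambda_k(h_r-h_s)\}\,\exp\Big(-\frac{\pi^2k^2}{4pn}\,|h_r-h_s|\Big)
\]
tends to zero. (Here $v_l=0$ outside $\{1,\dots,n\}$.)
\end{corollary}

Such a component still oscillates at the frequency $\lambda_k$, about $k/2$ times in the
sample. Its amplitude and phase, however, are forgotten after about $2p/(\pi^2k)$
periods. Independent random walks therefore produce cycles that wax and wane, as well as
the regular waves found by \citet{OW}.

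\section{Proofs}\label{sec:proofs}

\subsection*{Notation and quoted results}

We work in the basis $(e_j)$. The operator and Euclidean norms are written $\|\cdot\|$,
and the Frobenius norm is $\|\cdot\|_2$. The letters $c$ and $C$ now denote positive
constants. A row of $\bX$ has the form $\cF\veps$, where $\veps$ is the vector of its
innovations and $\cF\cF^\top=T_n$. Put $\Psi=T_n^{-1/2}\cF$, so that $\Psi\Psi^\top=I$. Let
$y_1,\dots,y_p$ be the whitened rows $\Psi\veps$, and let $Y$ be the $p\times n$ matrix
with these rows.

For every deterministic complex matrix $M$, Lemma~B.26 of \citet{BS} gives
\begin{equation}\label{quad}
 \E|y^\top My-\tr M|^\rho\le C\|M\|_2^\rho,\qquad\text{hence}\qquad
 \E\|My\|^{2\rho}\le C\|M\|_2^{2\rho}.
\end{equation}
For real $M$, Theorem~1.1 of \citet{Vershynin} and the remarks following it give
\begin{equation}\label{norm}
 \E\|MY^\top\|\le C(\sqrt p\,\|M\|+\|M\|_2).
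\end{equation}
Neither bound depends on the number of innovations, so both extend to an infinite past
by Fatou's lemma.

We also use Theorem~2.2 of \citet{LSY}, in the following form. Fix $\delta>0$. Let $V$ be
a deterministic symmetric $N\times N$ matrix with $\|V\|\le C$, and put
$m_V(z)=N^{-1}\tr(V-z)^{-1}$. Suppose that
\begin{equation}\label{lsy}
\begin{gathered}
 N^{\delta-1}\le\eta_*,\qquad N^\delta\eta_*\le t\le N^{-\delta}G_*^2,\qquad
 G_*\le N^{-\delta},\\
 c\le\Im m_V(z)\le C\quad\text{for }|\Re z|\le G_*,\ \eta_*\le\Im z\le10 .
\end{gathered}
\end{equation}
For $z\in\CC^+$, let $m(z)$ be the unique solution in $\CC^+$ of $m=m_V(z+tm)$. Let
$|E|\le G_*/2$ and $\varrho=\pi^{-1}\Im m(E+\ii0)$. Then, as $N\to\infty$, the correlation
functions of the eigenvalues of $N\varrho\,(V+\sqrt{t/N}\,W-E)$ converge vaguely to those
of $\Sine$. These functions determine $\Sine$, so the point processes converge in
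distribution.

Set
\[
 h=\sum_{|x_j|>\sqrt\kappa}\frac1{x_j},\qquad a=\Big(\frac p\kappa-h\Big)^{-1},\qquad
 m_0=\frac1{1+ah},\qquad B=\sigma_kT_n^{-1}=I-\frac{\diag(x_j)}\kappa,
\]
and define
\[
 H_i=\diag(x_j)+\sum_{l\le i}(ay_ly_l^\top-am_0I),\qquad H=H_p.
\]
Since $pam_0=\kappa$ and $E_n=\sigma_k\kappa/(na)$,
\begin{equation}\label{pencil}
 H=aY^\top Y-\kappa B,\qquad M_n=B^{-1/2}HB^{-1/2}.
\end{equation}
We study $H$ first and return to $M_n$ in Lemma~\ref{lem:transfer}. Let $\Pi_\delta$ be the
projection on the span of the $e_j$ with $|x_j|>\delta\kappa$. Let $\ind_t$ be the
coordinate vector of the innovation at time $t$.

\begin{lemma}\label{lem:pop}
Under (A2)--(A4) the following hold.
\begin{enumerate}
\item[(i)] $\sum_{|x_j|>\delta\kappa}x_j^{-2}\le C_\delta R_k/\kappa^2$. Moreover
$a\sim\kappa/p\to0$, $ah\to0$ and $pa^2\sim g^2$.
\item[(ii)] If $g\to\infty$, then $\sum_j(x_j-\omega)^{-1}-h\to\ii\pi$ uniformly on
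$|\omega-\ii\pi g^2|\le2g^2$.
\item[(iii)] In the setting of Theorem~\ref{th:crit}, for each fixed $N\ge1$ and all large $n$,
\[
 \#\{j:|x_j|\le N\}\le CN,\qquad
 \sum_{|x_j|>N}x_j^{-2}+\Big|h-\sum_{|x_j|>N}x_j^{-1}\Big|\le\frac CN .
\]
\item[(iv)] $\sup_t\|(I-\Pi_{1/2})\Psi\ind_t\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $u$, view $\log D(u)$ as a function of $\log u$. By (A2), its derivative tends
to $-1/\alpha$ and its second derivative is bounded. By (A3), $nD(\sigma_k)=k+O(1)$.
Substituting $u=\sigma_k/(1-x/\kappa)$ in (A3), we get for all intervals
$\mathcal I\subset[-\kappa/2,\kappa/2]$
\begin{equation}\label{count}
 \#\{j:x_j\in\mathcal I\}=\int_{\mathcal I}\nu+O(1),\qquad \nu(0)\to1,\qquad
 |\nu(x)-\nu(0)|\le C|x|/\kappa .
\end{equation}
Thus a sum over $|x_j|\le\kappa/2$ can be replaced by an integral against $\nu$. The error
is at most a constant times the supremum plus the total variation of the summand. For
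$|x_j|>\delta\kappa$ we use instead
\begin{equation}\label{far}
 \kappa/|x_j|\le C_\delta\min(1,\sigma_j/\sigma_k).
\end{equation}
This gives the first bound in (i), and $|h|\le C(1+R_k/\kappa)$. Since $k\le R_k=o(p)$,
the rest of (i) follows.

In (ii) we have $|\omega|\asymp g^2=o(\kappa)$. The points $|x_j|>\kappa/2$ contribute
$O(g^2R_k/\kappa^2)=o(1)$. Replacing the remaining sum by an integral costs
$O(g^{-2}+\kappa^{-1/2})$. Replacing $\nu$ by $\nu(0)$ costs
$O(\kappa^{-1/2}+(g^2/\kappa)\log(\kappa/g^2))$. What remains is
$\nu(0)\int_{-\kappa/2}^{\kappa/2}(x-\omega)^{-1}dx$, which tends to $\ii\pi$.

Part (iii) follows from \eqref{count} once $\sum_{|x_j|>\kappa/2}x_j^{-2}\to0$. If
$\gamma>0$, this is a consequence of (i). If $\alpha>1/2$, the sum is $O(1/\kappa)$ by
\eqref{decay} and \eqref{far}.

For (iv), note that $T_n\ge\sigma_k/2$ on the range of $I-\Pi_{1/2}$. Hence, for any $w$,
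\[
 \|(I-\Pi_{1/2})\Psi\ind_t\|\le\|\ind_t-w\|+(2/\sigma_k)^{1/2}\|\cF w\|,
\]
and $\sigma_k\to\infty$. In the stationary case take $w=\ind_t$. Otherwise let $w$ consist
of the coefficients, up to degree $n$, of $z^t(1-L^{-1}\sum_{j=1}^Lz^j)^d$. This polynomial
is divisible by $(1-z)^d$, so $\|\cF w\|\le C_L$ uniformly in $t$ and $n$. Also
$\|\ind_t-w\|\to0$ uniformly as $L\to\infty$, by dominated convergence on the unit circle.
\end{proof}

\subsection*{Adding one row at a time}

Let $V$ be real symmetric, $s\in\CC$ and $m=(1+as)^{-1}$. Put
\[
 G=(V-\zeta)^{-1},\qquad G_\circ=(V-\zeta-am)^{-1},\qquad
 G_+=(V+ayy^\top-\zeta-am)^{-1},
\]
and $\beta=(1+ay^\top G_\circ y)^{-1}$. We have $G_\circ-G=amG_\circ G$ and
$G_+=G_\circ-a\beta G_\circ yy^\top G_\circ$. Therefore
\begin{equation}\label{step}
 G_+-G=-amG_\circ(yy^\top-I)G_\circ-a^2m^2G_\circ^2G
 +a^2\beta m\,(y^\top G_\circ y-s)\,G_\circ yy^\top G_\circ .
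\end{equation}
The first term is centred when $y$ is independent of $V$. If $|as|\le1/4$ and
$a|y^\top G_\circ y-s|\le1/4$, then $|\beta|\le2$. We will also use the identity
$\Im\tr AG=\Im\zeta\,\|GA^{1/2}\|_2^2$, valid for real $A\ge0$.

\begin{lemma}[Local law]\label{lem:local}
Assume (A1)--(A4) and $g\to\infty$. Fix $\tau\ge0$ and put $r=\lfloor\tau/a^2\rfloor$ and
$V=H_{p-r}$. Let $A\ge0$ be a deterministic real matrix with $\tr A\cP\le1$. For fixed
$\zeta$ with $\eta=\Im\zeta\ge C$,
\[
 |\tr(V-\zeta)^{-1}-h-\ii\pi|+|\Im\tr A(V-\zeta)^{-1}-\pi\tr A\cP|\le C\eta^{-1/8}
\]
with probability at least $1-C\exp(-c\eta^{1/8})-o(1)$. The constants do not depend on
$\tau$, $\zeta$ or $A$.
\end{lemma}

\begin{proof}
Let $p'=p-r$, so that $p'\sim p$. For $|s-h-\ii\pi|\le1$ and $m=(1+as)^{-1}$, define
\[
 \zeta_i=\zeta+(p'-i)a(m_0-m)=\zeta+(p'-i)a^2mm_0(s-h),\qquad0\le i\le p'.
\]
By Lemma~\ref{lem:pop}(ii) and Brouwer's theorem, we can choose $s$ so that
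$s=\sum_j(x_j-\zeta_0)^{-1}$. Then $s=h+\ii\pi+o(1)$ and $\zeta_0\sim\ii\pi g^2$. The
numbers $\eta_i=\Im\zeta_i$ decrease to $\eta$ in equal steps of size $(\pi+o(1))a^2$.

Put $G_i=(H_i-\zeta_i)^{-1}$ and
\[
 f_i=\tr G_i-s,\qquad f_i'=\tr G_i^2,\qquad f_i^A=\tr AG_i .
\]
Then $f_0=0$ and $\Im f_0^A=\pi\tr A\cP+o(1)$. By Lemma~\ref{lem:pop}(ii) and Cauchy's
estimate, $\eta_0f_0'\to0$. We prove by induction that, with the stated probability,
\begin{equation}\label{boot}
 |f_i|\le\eta_i^{-1/4},\qquad
 \eta_i|f_i'|\le w(\eta_i):=\eta_i^{-1/5}+c_1\eta_i/\eta_0,\qquad |f_i^A-f_0^A|\le1,
\end{equation}
where $c_1$ is a small constant.

The passage from $G_{i-1}$ to $G_i$ is given by \eqref{step}. Put $\vartheta_i=a^2/\eta_i$ and
\[
 Z_i=1+\sum_M\frac{|y_i^\top My_i-\tr M|}{\|M\|_2},\qquad
 M\in\{G_\circ,\,G_\circ^2,\,G_\circ^3,\,G_\circ AG_\circ\},
\]
with $0/0=0$. Call row $i$ good if $\vartheta_iZ_i^2\le c_0$, for a small constant $c_0$. By
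\eqref{quad}, the probability that some row is not good is at most
$C\sum_i\vartheta_i^{\rho/2}\le Ca^{\rho-2}\to0$.

Suppose that \eqref{boot} holds at time $i-1$. Then
$\|G_\circ^j\|_2\le C\eta_i^{1/2-j}$ for $j\le3$, and the trace norm of $G_\circ AG_\circ$ is
at most $C/\eta_i$. Consequently
\begin{align*}
 |y_i^\top G_\circ y_i-s|&\le|f_{i-1}|+CZ_i\eta_i^{-1/2},&
 |y_i^\top G_\circ^2y_i|&\le|f_{i-1}'|+CZ_i\eta_i^{-3/2},\\
 |y_i^\top G_\circ^3y_i|&\le C\eta_i^{-2}+CZ_i\eta_i^{-5/2},&
 |y_i^\top G_\circ AG_\circ y_i|&\le CZ_i\eta_i^{-1}.
\end{align*}
In particular $|\beta|\le2$ if row $i$ is good. Now take the trace of \eqref{step}, the
$\zeta$-derivative of this trace with $s$ fixed, and the trace against $A$. For a good row
this gives
\begin{align*}
 f_i-f_{i-1}&=\eta_i^{-1}d_i+\vartheta_i\,
   O\big(\eta_i^{-1/4}w(\eta_i)+Z_i^2\eta_i^{-1/2}\big),\\
 f_i'-f_{i-1}'&=\eta_i^{-2}d_i'+\vartheta_i\eta_i^{-1}\,
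   O\big(w(\eta_i)^2+\eta_i^{-1/4}+Z_i^2\eta_i^{-1/2}\big),\\
 f_i^A-f_{i-1}^A&=\eta_i^{-1/2}d_i^A+\vartheta_i\,O\big(Z_i^2\eta_i^{-1/4}\big).
\end{align*}
Here $d_i,d_i',d_i^A$ come from the first term of \eqref{step}. They are martingale
differences bounded by $C\vartheta_i^{1/2}Z_i$. We set them to zero once \eqref{boot} has
failed.

Split the indices into blocks on which $\eta_i\in[L,2L)$, for $L=\eta,2\eta,4\eta,\dots$. On
each block $\sum\vartheta_i\le C$. Multiply $d_i,d_i',d_i^A$ and $\vartheta_iZ_i^2$ by the
indicator that row $i$ is good, and subtract the conditional means, which are
$O(\vartheta_i)$. We obtain bounded martingale differences with conditional variances
$O(\vartheta_i)$. Give them the bounded weights, powers of $L/\eta_i$, that occur above. By
the inequality of \citet{Freedman}, all their partial sums over the block are $O(L^{1/8})$
outside an event of probability $C\exp(-cL^{1/8})$.

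Suppose that none of these events occurs, that all rows are good, and that \eqref{boot}
holds before time $i$. Summing over the blocks gives
\begin{align*}
 |f_i|&\le C\eta_i^{-3/8}+C\int_{\eta_i}^{\eta_0}u^{-5/4}w(u)\,du
   \le C\eta_i^{-3/8}+Cc_1\eta_i^{-1/4},\\
 \eta_i|f_i'|&\le\eta_i|f_0'|+C\eta_i^{-1/4}+C\eta_i\int_{\eta_i}^{\eta_0}\frac{w(u)^2}{u^2}\,du
   \le C\eta_i^{-1/4}+(Cc_1^2+o(1))\frac{\eta_i}{\eta_0},\\
 |f_i^A-f_0^A|&\le C\eta_i^{-1/8}.
\end{align*}
For $c_1$ small and $\eta$ large, these bounds imply \eqref{boot} at time $i$. At $i=p'$
they prove the lemma.
\end{proof}

By scaling $A$ and by Harnack's inequality, Lemma~\ref{lem:local} implies
$\Im\tr A(V-\zeta)^{-1}=O_P(\tr A\cP)$ for every fixed $\zeta\in\CC^+$ and all deterministic
$A\ge0$. By Lemma~\ref{lem:pop}(i), $\tr\Pi_\delta\cP\le C_\delta R_k/p$. Hence, for every
$\tau\ge0$ and $\delta>0$,
\begin{equation}\label{loc}
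 \|\Pi_\delta(V-\ii)^{-1}\|\to0\quad\text{in probability}.
\end{equation}

The next lemma shows that $\tau/a^2$ rows act locally as $\sqrt\tau\,W$. Let
$ra^2\to\tau\in[0,\infty)$. Let $V$ be a deterministic real symmetric $n\times n$ matrix, and
let $J=(I,q_1,\dots,q_b)$ be a deterministic real $n\times(n+b)$ matrix. Fix $N\ge1$, let
$P$ be the spectral projection of $V$ on $[-N,N]$, and put
\[
 \hat h=h-\tr\{V^{-1}(I-P)\},\qquad \hat m=(1+a\hat h)^{-1},
\]
where $V$ is inverted on the range of $I-P$. Define
\[
 H'=V+\sum_{i\le r}(ay_iy_i^\top-am_0I),\qquad
 \hat H=P\Big\{V+\sum_{i\le r}(ay_iy_i^\top-a\hat mI)\Big\}P .
\]
Let $G(\zeta)$ be the resolvent of $H'$. Let $\hat G(\zeta)$ be the resolvent of $\hat H$ on
the range of $P$, extended by zero. We compare the pairs
\[
 X(\zeta)=\big(G(\zeta)J,\ \tr G(\zeta)-h\big),\qquad
 \hat X(\zeta)=\big(\hat G(\zeta)J,\ \tr\hat G(\zeta)-\hat h\big)
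\]
in the Hilbert norm $\|(M,f)\|^2=\|M\|_2^2+|f|^2$.

\begin{lemma}[Truncation]\label{lem:trunc}
Assume (A1)--(A4). Put $\eta=N^{1/10}$ and suppose that
\begin{equation}\label{hyp}
 |\tr(V-\ii u)^{-1}-h|\le K,\qquad u\|(V-\ii u)^{-1}J\|_2^2\le K\qquad
 \text{for }u\in\{\eta,N\}.
\end{equation}
Then $\rank P\le\|PJ\|_2^2\le2KN$ and $|\hat h|\le C_K\sqrt N$. For fixed $\zeta\in\CC^+$ and
$\delta>0$, each of the events
\[
 \|X(\zeta)-\hat X(\zeta)\|>\delta,\qquad
 \|\{G(\ii\eta)-(V-\ii\eta)^{-1}\}J\|_2>\delta\eta^{-1/2}
\]
has probability at most $C_{K,\zeta,\delta}(1+\tau)N^{-1/20}+o(1)$.

If in addition $\|\Pi_{1/2}P\|\to0$, then $\hat H$ can be coupled with a GOE matrix $W$ on
the range of $P$ so that $\|\hat H-(PVP+\tau\hat hP+\sqrt\tau\,W)\|\to0$ in probability.
\end{lemma}

\begin{proof}
We may assume $(1+\tau)\eta^{-1/2}\le1$ when estimating the probabilities. Let $X_i$ and
$\hat X_i$ be the two pairs at $\zeta=\ii\eta$ after $i$ rows have been added. The case $u=N$
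of \eqref{hyp} gives $\|PJ\|_2^2\le2KN$ and $\|V^{-1}(I-P)J\|_2^2\le2K/N$. Hence
\[
 \|X_0-\hat X_0\|\le C(N^{-1/2}+\eta/N)\le CN^{-1/2}.
\]
It follows that $|\hat h|\le C+|\tr P(V-\ii\eta)^{-1}|\le C\sqrt N$.

Both sequences evolve by \eqref{step}, with $(s,m)=(h,m_0)$ for the first and
$(s,m)=(\hat h,\hat m)$ for the second. In both cases $m\to1$. Stop them when either pair
$(M,f)$ leaves the set $\{|f|\le K_1,\ \eta\|M\|_2^2\le K_1\}$, where $K_1$ is large in terms
of $K$. Stop them also at the first row for which $a|y^\top G_\circ y-s|>1/4$ in either
sequence, and omit the last two terms of \eqref{step} at that row. By \eqref{quad}, such a
row occurs with probability $O(ra^\rho)=o(1)$.

Before stopping, $\|G_\circ J\|_2\le C\eta^{-1/2}$, and
\[
 y^\top G_\circ y-s=f+(y^\top G_\circ y-\tr G_\circ)+O(a).
\]
Every term of \eqref{step} has at least two resolvent factors besides this scalar. By
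\eqref{quad}, the martingale part of an increment of $X_i$ or $\hat X_i$ has conditional
$L^2$ norm at most $Ca/\eta$. The rest has conditional $L^1$ norm at most $Ca^2/\eta$.
Doob's inequality gives
\[
 \E\max_i\big(\|X_i-X_0\|+\|\hat X_i-\hat X_0\|\big)\le C(1+\tau)/\eta
\]
for the stopped sequences. So the probability of leaving the set is at most
$C(1+\tau)\eta^{-1/2}$. The bound for the second event follows in the same way.

Next put $\psi_i=(N^{-1}+\|X_i-\hat X_i\|^2)^{1/2}$. Subtract the two versions of
\eqref{step}, changing one factor at a time. Replacing $m$ by $1$ and $G_\circ$ by $G$ costs
$o(a)$ in $L^2$ in the martingale term, and $o(a^2)$ in $L^1$ in the others. Replacing
$\beta$ by $1$ also costs $o(a^2)$. Indeed $|\beta|\le2$, $\beta\to1$ in probability, and the
factor that $\beta$ multiplies is bounded in $L^{\rho/2}$. So, for large $n$, the increment
of $X_i-\hat X_i$ has a martingale part of conditional $L^2$ norm at most
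$Ca\eta^{-1/2}\psi_{i-1}$. The rest has conditional $L^1$ norm at most
$Ca^2\eta^{-1/2}\psi_{i-1}$. By the triangle inequality and Jensen's inequality,
\[
 \E\psi_i\le(1+Ca^2\eta^{-1/2})\,\E\psi_{i-1},\qquad\text{so}\qquad
 \E\psi_r\le CN^{-1/2}=C\eta^{-5}.
\]
To move from $\ii\eta$ to $\zeta$, put $\omega=\zeta-\ii\eta$ and use
\begin{gather*}
 G(\zeta)-\hat G(\zeta)=\{I+\omega G(\zeta)\}\{G(\ii\eta)-\hat G(\ii\eta)\}
 \{I+\omega\hat G(\zeta)\},\\
 G(\zeta)=G(\ii\eta)+\omega G(\zeta)G(\ii\eta),
\end{gather*}
and the second identity for $\hat G$. If there was no stopping, these give
$\|X(\zeta)-\hat X(\zeta)\|\le C_\zeta\eta^4\psi_r$. Markov's inequality bounds the
probability of the first event.

Finally, $ra(1-\hat m)=\tau\hat h+o(1)$. For real symmetric $M=PMP$ of bounded norm,
\[
 \operatorname{Var}(y^\top My)=2\tr M^2+(\E\veps^4-3)\sum_t(\Psi^\top M\Psi)_{tt}^2 .
\]
The last sum is at most $C\rank P\,\sup_t\|P\Psi\ind_t\|^2$, which tends to $0$ by
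Lemma~\ref{lem:pop}(iv). By Lyapunov's central limit theorem in bounded dimension, the
Prokhorov distance between the laws of $a\sum_{i\le r}P(y_iy_i^\top-I)P$ and $\sqrt\tau\,W$
tends to $0$. This gives the coupling.
\end{proof}

\begin{lemma}[Return to $M_n$]\label{lem:transfer}
Assume (A1)--(A4). Let $G=(H-\ii)^{-1}$, and suppose that $\|\Pi_\delta G\|=o_P(1)$ for every
$\delta>0$. Then $\|(M_n-\ii)^{-1}-G\|=o_P(1)$.

Moreover, let $M_nv=\xi v$ and $Hu=\xi'u$, where $u$ and $v$ are unit vectors, $\xi=O_P(1)$
and $|\xi-\xi'|+\|u-v\|=o_P(1)$. If $\|q\|^2=O(\kappa)$ and $\tilde q=B^{1/2}q$ satisfies
$\|G\tilde q\|=O_P(1)$, then $\ip qv-\ip{\tilde q}u=o_P(1)$.
\end{lemma}

\begin{proof}
Let $K=p/R_k\to\infty$. The matrix $(I+B/K)^{-1/2}$ has norm at most $1$ and squared
Frobenius norm at most $KR_k=p$. So \eqref{norm} and \eqref{pencil} give, with probability
tending to one,
\begin{equation}\label{form}
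 Y^\top Y\le O_P(p)(I+B/K),\qquad |B-I|\le B+I\le O_P(1)I+2|H|/\kappa .
\end{equation}
Let $w$ be a unit vector in the spectral subspace $\{|H|\le L\}$. Uniformly in $w$, we have
$\|\Pi_\delta w\|=o_P(1)$ and $w^\top Bw=O_P(1)$. Hence $\|Yw\|^2=O_P(p)$ and
$\|Y\Pi_\delta w\|^2=o_P(p)$. Therefore
\[
 w^\top\Pi_\delta Bw=\kappa^{-1}w^\top\Pi_\delta(aY^\top Y-H)w=o_P(1),
\]
and $w^\top|B-I|w\le\delta+o_P(1)$. Put $\Lambda=(I+|H|)^{1/2}$. On the subspace
$\{|H|>L\}$, \eqref{form} bounds the squared norm of $|B-I|^{1/2}\Lambda^{-1}$ by
$O_P(1)/L+2/\kappa$. Letting $\delta\to0$ and $L\to\infty$, we conclude that
\[
 \epsilon_n:=\big\||B-I|^{1/2}\Lambda^{-1}\big\|=o_P(1).
\]
Now $\Lambda^{-1}(H-\ii B)\Lambda^{-1}$ is within $\epsilon_n^2$ of
$\Lambda^{-1}(H-\ii)\Lambda^{-1}$, whose inverse has norm at most $2$. Also
$\|(B^{1/2}-I)\Lambda^{-1}\|\le\epsilon_n$. Since
$(M_n-\ii)^{-1}=B^{1/2}(H-\ii B)^{-1}B^{1/2}$, the first claim follows.

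Let $u'=B^{-1/2}v$. Then $Hu'=\xi Bu'$ and $u'=(\xi-\ii)(H-\ii B)^{-1}B^{1/2}v$. Thus
$\|\Lambda u'\|=O_P(1)$, and $\|u'-v\|\le\||B-I|^{1/2}u'\|=o_P(1)$. We have
\[
 \ip qv=\tilde q^\top u'=(\xi-\ii)(G\tilde q)^\top u'+\xi(G\tilde q)^\top(B-I)u'.
\]
The first term equals $(\xi'-\ii)(G\tilde q)^\top u+o_P(1)=\ip{\tilde q}u+o_P(1)$. The second
is $o_P(1)$ by the Cauchy--Schwarz inequality, because \eqref{form} gives
\[
 \big\||B-I|^{1/2}G\tilde q\big\|^2\le O_P(1)\|G\tilde q\|^2
 +C\|\Lambda^{-1}B^{1/2}\|^2\|q\|^2/\kappa=O_P(1).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{th:super}}

Put $\tilde q_s=B^{1/2}q_s$ and $J=(I,\tilde q_1,\dots,\tilde q_b)$. Since
$\|(B-I)\cP\|\le1/\kappa$ and $g^2=o(\kappa)$, the matrix
$(\tilde q_s^\top\cP\tilde q_{s'})$ also tends to $\Sigma$. By \eqref{loc} with $\tau=0$, and
the bound stated just before it, Lemma~\ref{lem:transfer} applies. The process $\Sine$ is
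simple and has no point at $0$. So it suffices to prove parts 1 and 2 for the matrix $H$
and the vectors $\tilde q_s$.

\medskip\noindent{\bf Step 1: a Gaussian model.}\quad
Fix a large $\tau$ and put $r=\lfloor\tau/a^2\rfloor$, $V=H_{p-r}$ and $N=\tau^{40}$. Apply
Lemma~\ref{lem:local} at the points of $\Z+\ii\Z$ in the region below, and interpolate using
$|\tr(V-\zeta)^{-2}|\le\Im\tr(V-\zeta)^{-1}/\Im\zeta$. We find that
\begin{equation}\label{reg}
 |\tr(V-\zeta)^{-1}-h-\ii\pi|\le C\tau^{-1/16}\qquad
 \text{for all }|\zeta|\le N,\ \Im\zeta\ge\sqrt\tau,
\end{equation}
and that \eqref{hyp} holds with $K$ independent of $\tau$. The exceptional event has
probability at most $CN^2\exp(-c\tau^{1/16})+o(1)$. By \eqref{loc},
$\|\Pi_{1/2}P\|=o_P(1)$.

The last $r$ rows are independent of $V$. We apply Lemma~\ref{lem:trunc} conditionally on
$V$, with $H'=H$. Note that $(1+\tau)N^{-1/20}\to0$ as $\tau\to\infty$. By a diagonal
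argument we may let $\tau=\tau_n\to\infty$ so slowly that \eqref{hyp} and \eqref{reg} hold
with probability tending to one, and that the following is true. There is a matrix
\[
 \tilde H=\tilde V+\sqrt\tau\,W,\qquad\tilde V=PVP+\tau\hat hP,
\]
on the range of $P$, with $W$ a GOE matrix given $V$, whose resolvent satisfies
\begin{equation}\label{close}
 \|\{G(\zeta)-\tilde G(\zeta)\}J\|_2+
 |\tr G(\zeta)-h-\tr\tilde G(\zeta)+\hat h|=o_P(1)
\end{equation}
at $\zeta=\ii$. Since $\|G(\ii)J\|_2=O_P(1)$, the resolvent identity extends \eqref{close} to
every fixed $\zeta\in\CC^+$.

\medskip\noindent{\bf Step 2: the eigenvalues.}\quad
Let $s_P(\zeta)=\tr P(V-\zeta)^{-1}$ and $N'=\rank P$. As $\tr V^{-2}(I-P)\le C/N$, the bound
\eqref{reg} yields
\begin{equation}\label{sP}
 |s_P(\zeta)-\hat h-\ii\pi|\le C\tau^{-1/16}+C|\zeta|/N\qquad
 (|\zeta|\le N/2,\ \Im\zeta\ge\sqrt\tau).
\end{equation}
Thus $\Im s_P\asymp1$ in the part $|\zeta|\le cN$ of this region. In particular $N'\asymp N$.
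When $\Im\zeta\asymp N$ and $|\Re\zeta|\le N$, each of the $N'$ terms of $\Im s_P$ is of order
$1/N$, so again $\Im s_P\asymp1$. Hence $PVP/N'$ satisfies \eqref{lsy} in dimension $N'$, with
\[
 \eta_*=\sqrt\tau/N',\qquad t=\tau/N',\qquad G_*=N'^{-1/4},\qquad\delta=1/100 .
\]
The energy $E=-\tau\hat h/N'$ is $O(\tau N^{-1/2})$, so $|E|\le G_*/2$.

At $z=E+\ii\epsilon/N'$ the equation for $m$ reads $m=s_P(\tau(m-\hat h)+\ii\epsilon)$. By
\eqref{sP} and Brouwer's theorem it has a solution $m=\hat h+\ii\pi+o(1)$, uniformly in
$0<\epsilon\le1$. Thus $\varrho\to1$. By the theorem of \citet{LSY}, the eigenvalues of
$\tilde H$ converge to $\Sine$. By \eqref{close}, so do those of $H$. This proves part 1.

It also follows that the eigenvalues and the suitably signed eigenvectors of $H$ and
$\tilde H$ with a fixed label differ by $o_P(1)$. For an eigenpair $(\xi,u)$ of $H$ we have
$\ip{\tilde q_s}u=(\xi-\ii)(G(\ii)\tilde q_s)^\top u$, and likewise for $\tilde H$. By
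\eqref{close}, it suffices to prove part 2 for $\tilde H$. In Steps 3 and 4, $\xi_l$ and $u_l$
denote the eigenvalues and the randomly signed eigenvectors of $\tilde H$.

\medskip\noindent{\bf Step 3: invariance under local rotations.}\quad
Condition on $V$, and put $\Xi=\diag(\xi_l)$. Let
\[
 U(\xi)=\log\int\exp\Big\{\frac1{2\tau}\tr(\tilde VO\Xi O^\top)\Big\}\,dO,
\]
where $dO$ is Haar measure on the orthogonal group. The ordered eigenvalues have a density
proportional to
\begin{equation}\label{dens}
 \prod_{l<l'}|\xi_l-\xi_{l'}|\ \exp\Big\{U(\xi)-\frac1{4\tau}\sum_l\xi_l^2\Big\}.
\end{equation}
Given $\xi$, the eigenvector matrix $O=(u_l)$ has density
$\exp\{\tr(\tilde VO\Xi O^\top)/(2\tau)-U(\xi)\}$. The function $U$ is convex, and
\[
 U_l:=\frac{\partial U}{\partial\xi_l}=\frac1{2\tau}\E(u_l^\top\tilde Vu_l\mid\xi).
\]
By sign symmetry, $\E(u_l^\top\tilde Vu_{l'}\mid\xi)=0$ for $l\ne l'$. So for any orthogonal
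matrix $R$, the conditional relative entropy of the law of $O$ with respect to the law of
$OR$ equals
\begin{equation}\label{KL}
 \sum_lU_l\{\xi_l-(R^\top\Xi R)_{ll}\}=\sum_l(U_l-\hat h)\{\xi_l-(R^\top\Xi R)_{ll}\}.
\end{equation}
This quantity is nonnegative. Taking a transposition for $R$ shows that $U_l$ is
nondecreasing in $l$. We claim that, for every fixed $L_0$,
\begin{equation}\label{flat}
 \max_{|\xi_l|\le L_0}|U_l-\hat h|=o_P(1).
\end{equation}

In the proof of \eqref{flat}, the symbols $o_P$ and $O_P$ refer to $n\to\infty$ followed by
$L\to\infty$. Let $\mu_L=L^{-1}\sum_l\delta_{\xi_l/L}$. By \eqref{close} and
Lemma~\ref{lem:local} applied to $H$,
\[
 \int\frac{\mu_L(du)}{u-\zeta}=\tr\tilde G(L\zeta)=\hat h+\ii\pi+o_P(1),\qquad\zeta\in\CC^+ .
\]
Taking imaginary parts shows that $\mu_L(du)/(1+u^2)$ converges weakly in probability to
$du/(1+u^2)$.

Let $\psi$ be smooth with compact support. Write $\psi[u,v]=(\psi(u)-\psi(v))/(u-v)$, with
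$\psi[u,u]=\psi'(u)$. The kernels $\psi[u,v]^2$ and
\[
 \mathcal K(u,v)=\psi[u,v]+\frac{\psi(u)v}{1+v^2}+\frac{\psi(v)u}{1+u^2}
\]
are continuous and bounded by $C(1+u^2)^{-1}(1+v^2)^{-1}$. Integrating over large centred
squares shows that $\iint\mathcal K\,du\,dv=0$. Hence the function $\varphi(x)=\psi(x/L)$
satisfies
\begin{equation}\label{double}
\begin{gathered}
 \sum_{l,l'}\varphi[\xi_l,\xi_{l'}]=-2\hat h\sum_l\varphi(\xi_l)+o_P(L),\\
 \sum_{l,l'}\varphi[\xi_l,\xi_{l'}]^2+\sum_l|\varphi'(\xi_l)|=O_P(1).
\end{gathered}
\end{equation}

For large $L$, the map $x\mapsto x+\varphi(x)$ is an increasing diffeomorphism of $\R$. Apply
it to every eigenvalue in \eqref{dens}. The change of variables gives $\E e^\Delta=1$, where
\[
 \Delta=U(\xi+\varphi(\xi))-U(\xi)-\frac1{4\tau}\sum_l\{2\xi_l\varphi(\xi_l)+\varphi(\xi_l)^2\}
 +\sum_{l\le l'}\log(1+\varphi[\xi_l,\xi_{l'}]).
\]
So $\PP(\Delta>\sqrt L)\le e^{-\sqrt L}$. The term with the factor $1/\tau$ tends to $0$ in
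probability for fixed $L$. Use the convexity of $U$, the inequality $\log(1+x)\ge x-x^2$ for
$|x|\le1/2$, and \eqref{double}. We obtain
\[
 \sum_l\varphi(\xi_l)(U_l-\hat h)\le o_P(L).
\]
First take $\psi\ge0$, supported in $[1,2]$, with integral $1$. Then
$\sum_l\varphi(\xi_l)=L(1+o_P(1))$. Since $U_l$ is nondecreasing, $U_l-\hat h\le o_P(1)$
uniformly for $\xi_l\le L_0$. Next take $\psi\le0$, supported in $[-2,-1]$, with integral
$-1$. This gives the opposite bound for $\xi_l\ge-L_0$. The left-hand side of \eqref{flat}
does not depend on $L$, so \eqref{flat} is proved.

Let $\mathcal I=\{l:|\xi_l|\le L_0\}$. If $R$ acts only on the labels in $\mathcal I$, then
\eqref{KL} is at most $2L_0|\mathcal I|\max_{l\in\mathcal I}|U_l-\hat h|=o_P(1)$. By Pinsker's
inequality, rotating $(u_l)_{l\in\mathcal I}$ by an independent Haar matrix changes the joint
law of $(V,\xi,O)$ by $o(1)$ in total variation.

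\medskip\noindent{\bf Step 4: the eigenvectors.}\quad
Let $c_l=(\ip{\tilde q_s}{u_l})_{s\le b}$. For $\theta\in\R^b$, put
$\tilde q=\sum_s\theta_s\tilde q_s$. Apply Lemma~\ref{lem:local} to $H$, with $A$ a multiple
of $\tilde q\tilde q^\top$, and use \eqref{close}. As $n\to\infty$ and then $L_0\to\infty$,
\[
 \Im\,\tilde q^\top\tilde G(L_0\zeta)\tilde q\to\pi\,\theta^\top\Sigma\theta
\]
in probability, for each $\zeta\in\CC^+$. Hence $L_0^{-1}\sum_l(\theta^\top c_l)^2\delta_{\xi_l/L_0}$
converges vaguely to $\theta^\top\Sigma\theta$ times Lebesgue measure. In the same iterated
limit, therefore,
\[
 \frac{|\mathcal I|}{2L_0}\to1,\qquad
 \frac1{|\mathcal I|}\sum_{l\in\mathcal I}c_lc_l^\top\to\Sigma
\]
in probability. A corner of fixed size of a Haar orthogonal matrix of order $|\mathcal I|$,
multiplied by $|\mathcal I|^{1/2}$, converges to an array of independent standard Gaussian
variables. So after the Haar rotation of Step 3, any fixed number of the $c_l$ are
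asymptotically independent $N(0,\Sigma)$ vectors, conditionally on the eigenvalues. The
rotation does not affect the limit law, and part 2 follows.

\medskip\noindent{\bf Step 5: the profile.}\quad
By \eqref{count}, $x_j=k-j+o(g^2)$ uniformly for $|j-k|=O(g^2)$. Apply part 2 to $ge_j$ and
$ge_{j'}$, along arbitrary sequences of distinct indices in this range. For continuous
$\psi\ge0$ with compact support and for $K<\infty$, computing two moments gives
\[
 \frac1{g^2}\sum_j\psi\Big(\frac{j-k}{g^2}\Big)\min\big(g^2\ip{v_l}{e_j}^2,K\big)
 \longrightarrow\int\psi(u)\,\E\min\Big(\frac{\chi_1^2}{u^2+\pi^2},K\Big)du
\]
in $L^2$. Let $K\to\infty$. Every vague limit point of the measures in part 3 then dominates
the Cauchy law. Since it has mass at most one, it equals that law. \qed

\subsection*{Proof of Theorem~\ref{th:crit}}

Apply Lemma~\ref{lem:trunc} with $V=\diag(x_j)$, $r=p$, $\tau=\gamma^2$ and $J=I$. Take $N$
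different from all the $|x_j^\infty|$. By Lemma~\ref{lem:pop}(iii), for large $n$,
\eqref{hyp} holds with $K$ independent of $N$, $|\hat h|\le C/N$, and $\Pi_\delta P=0$.

Let $R_N(\zeta)$ be the resolvent of the compression in part 1. The central limit theorem in
Lemma~\ref{lem:trunc} holds jointly for two cut-offs $N<N'$. Both truncated resolvents are
close to the resolvent of $H$. Hence $R_N(\zeta)$ is Cauchy in probability for the operator
norm. Its limit $R(\zeta)$ is compact, and $(H-\zeta)^{-1}$ converges to it in distribution.
Since $\Pi_\delta\hat G=0$, the hypothesis of Lemma~\ref{lem:transfer} holds. Thus
$(M_n-\ii)^{-1}$ converges to $R(\ii)$ in distribution.

The family $R(\zeta)$, extended by $R(\bar\zeta)=R(\zeta)^*$, satisfies the resolvent identity.
It is therefore the resolvent of a self-adjoint operator as soon as its range is dense. Use
the second event of Lemma~\ref{lem:trunc}, with $J=(I,\sqrt\eta\,e_{k+j})$. It shows that
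$-\ii\eta R(\ii\eta)$ converges to the identity on each basis vector, in probability, as
$\eta\to\infty$. So the range is dense, and parts 1 and 2 are proved.

If $\gamma=0$, then $M_\infty=\diag(x_j^\infty)$, and part 3 follows from part 2. Let
$\gamma>0$, and let $Q$ be the block of $R(\ii)$ on the indices $\{0,1\}$. It is invertible
because $\Im Q>0$. By the Schur complement formula for $R_N$ and a passage to the limit,
$(Q^{-1})_{01}-\gamma W_{01}$ is independent of $W_{01}$. Hence $Q_{01}\ne0$ almost surely.
On the other hand, $\ip{v_l}{e_k}^2>1-\delta$ implies
$|e_{k+1}^\top(M_n-\ii)^{-1}e_k|\le2\sqrt\delta$. This proves part 3. \qed

\subsection*{Proof of Equation~\eqref{rank}}

We have $nE_n\sim p\sigma_k$ and $nS_n=\sum_j\sigma_jY_jY_j^\top$, where $Y_j$ are the columns
of $Y$. By \eqref{norm}, the terms with $\sigma_j<\delta\sigma_k$ sum to a matrix of norm
$\sigma_kO_P(\delta p+R_k)$. There are $O_\delta(k)$ other terms. By \eqref{quad}, their Gram
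matrix $\Gamma=(Y_j^\top Y_{j'}/p)$ satisfies $\E\|\Gamma-I\|_2^2=O_\delta(k^2/p)=o(k)$. So
$\Gamma$ is within $\delta$ of $I$ in norm, up to a perturbation of rank $o_P(k)$. By the
min-max principle and (A3), the count in \eqref{rank} is $k(1+O_P(\delta))+o_P(k)$. Let
$\delta\to0$. \qed

\subsection*{Proof of Proposition~\ref{prop}}

Condition (A2) is clear. Let $\Delta_D$ be the $n\times n$ tridiagonal matrix with $2$ on the
diagonal and $-1$ next to it. Let $\Delta_N$ be the same matrix with its first and last
diagonal entries replaced by $1$. Their eigenvalues are $2-2\cos\lambda$, with
$\lambda=\pi j/(n+1)$ and $\lambda=\pi(j-1)/n$ respectively, $1\le j\le n$.

For a real polynomial $\Theta$, write $|\Theta(e^{\ii\lambda})|^2=Q_\Theta(2-2\cos\lambda)$, and let
$L_\Theta$ be its lower triangular Toeplitz matrix. Then $L_\Theta L_\Theta^\top$,
$Q_\Theta(\Delta_D)$ and $Q_\Theta(\Delta_N)$ differ only in corners of bounded size. Let $n_+$
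denote the number of positive eigenvalues. For large $u$, the set of $\lambda\in(0,\pi)$ with
$F(\lambda)>u$ is an interval. So it contains $nD(u)+O(1)$ points of either grid.

In the ARIMA case put $\Upsilon=\Phi\cdot(1-z)^d$. Then
$L_\Upsilon T_nL_\Upsilon^\top=L_\Theta L_\Theta^\top$. By Sylvester's law of inertia,
\[
 n_+(T_n-u)=n_+\{Q_\Theta(\Delta_D)-uQ_\Upsilon(\Delta_D)\}+O(1)=nD(u)+O(1).
\]

In the fractional case, let $\mathcal T$ be the Toeplitz matrix with symbol
$(2-2\cos\lambda)^{-d}$. It differs from $L_\Phi T_nL_\Phi^\top$ by a matrix of bounded rank. For
$s>0$, the Toeplitz matrix with symbol $(s+2-2\cos\lambda)^{-1}$ is an AR(1) covariance matrix.
Its inverse is $s+\Delta_D$ with the first and last diagonal entries lowered by the root
$\theta\in(0,1)$ of $\theta+1/\theta=s+2$. So it lies between $(s+\Delta_D)^{-1}$ and
$(s+\Delta_N)^{-1}$. Integrating against $\pi^{-1}\sin(\pi d)s^{-d}ds$ gives
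\[
 \Delta_D^{-d}\le\mathcal T\le\Delta_N^{-d},
\]
the second inequality holding on vectors with zero sum. Insert these bounds in
$n_+(\mathcal T-uL_\Phi L_\Phi^\top)$. Replace $L_\Phi L_\Phi^\top$ by $Q_\Phi(\Delta_D)$ in the lower
bound and by $Q_\Phi(\Delta_N)$ in the upper bound. Both counts equal $nD(u)+O(1)$. \qed

\subsection*{Proof of Corollary~\ref{cor}}

Fix $K$, condition on $t$, and put
\[
 q_r=\sqrt n\sum_{|j-k|\le Kg^2}e_j(t+h_r)\,e_j .
\]
These vectors have norm $O(g)$. With $w_j=g^2/(x_j^2+\pi^2g^4)$,
\[
 q_r^\top\cP q_s=\frac{2n}{2n+1}\sum_{|j-k|\le Kg^2}w_j
 \big[\cos\{\lambda_j(h_r-h_s)\}-\cos\{\lambda_j(2t+h_r+h_s)\}\big].
\]
The sequence $(w_j)$ has supremum and total variation $O(g^{-2})$. By Abel summation, the
second cosine contributes $O(g^{-2})$ when $t/n$ stays away from $0$ and $1$. The first
cosine gives a Riemann sum. Up to $o(1)$, it equals
\[
 \cos\{\lambda_k(h_r-h_s)\}\int_{-K}^K\frac{\cos\{\pi ug^2(h_r-h_s)/n\}}{u^2+\pi^2}\,du .
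\]
As $K\to\infty$, the integral tends to $\exp(-\pi^2g^2|h_r-h_s|/n)$, uniformly in the lags.
Also $g^2=k^2/(4p)$.

Theorem~\ref{th:super}(2), applied along subsequences, gives the Gaussian approximation for
$(\ip{q_r}{v_l})_{r\le b}$. The event that some $t+h_r$ lies outside $\{1,\dots,n\}$ has
probability $o(1)$. Off this event, the mean square over $t$ of
$\sqrt n\,v_l(t+h_r)-\ip{q_r}{v_l}$ is at most $\sum_{|j-k|>Kg^2}\ip{v_l}{e_j}^2$. By
Theorem~\ref{th:super}(3), this is at most $2/K+o_P(1)$. Let $K\to\infty$. \qed

\begin{thebibliography}{99}\small

\bibitem[Antognini and Sohl-Dickstein(2018)]{AS}
Antognini, J.M., Sohl-Dickstein, J., 2018. PCA of high dimensional random walks with
comparison to neural network training. arXiv:1806.08805.

\bibitem[Bai and Silverstein(2010)]{BS}
Bai, Z.D., Silverstein, J.W., 2010. \emph{Spectral Analysis of Large Dimensional Random
Matrices}, 2nd ed. Springer, New York.

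\bibitem[Benigni(2020)]{Benigni}
Benigni, L., 2020. Eigenvectors distribution and quantum unique ergodicity for deformed
Wigner ensemble. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 2822--2867.

\bibitem[Bloemendal et~al.(2016)]{BKYY}
Bloemendal, A., Knowles, A., Yau, H.-T., Yin, J., 2016. On the principal components of
sample covariance matrices. \emph{Probab. Theory Related Fields} 164, 459--552.

\bibitem[Bourgade and Yau(2017)]{BY}
Bourgade, P., Yau, H.-T., 2017. The eigenvector moment flow and local quantum unique
ergodicity. \emph{Comm. Math. Phys.} 350, 231--278.

\bibitem[Cheng and Montanari(2024)]{CM}
Cheng, C., Montanari, A., 2024. Dimension free ridge regression. \emph{Ann. Statist.} 52,
2879--2912.

\bibitem[Freedman(1975)]{Freedman}
Freedman, D.A., 1975. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

\bibitem[Jirak and Wahl(2023)]{JW}
Jirak, M., Wahl, M., 2023. Relative perturbation bounds with applications to empirical
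covariance operators. \emph{Adv. Math.} 412, 108808.

\bibitem[Johansson(2004)]{Johansson}
Johansson, K., 2004. Determinantal processes with number variance saturation.
\emph{Comm. Math. Phys.} 252, 111--148.

\bibitem[Knowles and Yin(2017)]{KY}
Knowles, A., Yin, J., 2017. Anisotropic local laws for random matrices.
\emph{Probab. Theory Related Fields} 169, 257--352.

\bibitem[Landon et~al.(2019)]{LSY}
Landon, B., Sosoe, P., Yau, H.-T., 2019. Fixed energy universality of Dyson Brownian motion.
\emph{Adv. Math.} 346, 1137--1332.

\bibitem[Ledoit and P\'ech\'e(2011)]{LP}
Ledoit, O., P\'ech\'e, S., 2011. Eigenvectors of some large sample covariance matrix
ensembles. \emph{Probab. Theory Related Fields} 151, 233--264.

\bibitem[Ma and Misiakiewicz(2026)]{MM}
Ma, R., Misiakiewicz, T., 2026. The anisotropic local law for sample covariance matrices
under quadratic-form concentration. arXiv:2609.09440.

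\bibitem[Merlev\`ede et~al.(2019)]{MNT}
Merlev\`ede, F., Najim, J., Tian, P., 2019. Unbounded largest eigenvalue of large sample
covariance matrices: asymptotics, fluctuations and applications.
\emph{Linear Algebra Appl.} 577, 317--359.

\bibitem[Merlev\`ede and Peligrad(2016)]{MP16}
Merlev\`ede, F., Peligrad, M., 2016. On the empirical spectral distribution for matrices
with long memory and independent rows. \emph{Stochastic Process. Appl.} 126, 2734--2760.

\bibitem[Onatski and Wang(2021)]{OW}
Onatski, A., Wang, C., 2021. Spurious factor analysis. \emph{Econometrica} 89, 591--614.

\bibitem[Pfaffel and Schlemm(2011)]{PS}
Pfaffel, O., Schlemm, E., 2011. Eigenvalue distribution of large sample covariance matrices
of linear processes. \emph{Probab. Math. Statist.} 31, 313--329.

\bibitem[Shinn(2023)]{Shinn}
Shinn, M., 2023. Phantom oscillations in principal component analysis.
\emph{Proc. Natl. Acad. Sci. USA} 120, e2311420120.

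\bibitem[Vershynin(2011)]{Vershynin}
Vershynin, R., 2011. Spectral norm of products of random and deterministic matrices.
\emph{Probab. Theory Related Fields} 150, 471--509.

\bibitem[von Soosten and Warzel(2019)]{vSW}
von Soosten, P., Warzel, S., 2019. Non-ergodic delocalization in the Rosenzweig--Porter
model. \emph{Lett. Math. Phys.} 109, 905--922.

\bibitem[Wahl(2019)]{Wahl}
Wahl, M., 2019. On the perturbation series for eigenvalues and eigenprojections.
arXiv:1910.08460.

\bibitem[Wigner(1955)]{Wigner}
Wigner, E.P., 1955. Characteristic vectors of bordered matrices with infinite dimensions.
\emph{Ann. of Math.} 62, 548--564.

\bibitem[Yao(2012)]{Yao}
Yao, J., 2012. A note on a Mar\v{c}enko--Pastur type theorem for time series.
\emph{Statist. Probab. Lett.} 82, 22--28.

\bibitem[Zhang et~al.(2018)]{ZPG}
Zhang, B., Pan, G., Gao, J., 2018. CLT for largest eigenvalues and unit root testing for
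high-dimensional nonstationary time series. \emph{Ann. Statist.} 46, 2186--2215.

\end{thebibliography}
\end{document}
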